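\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hc}{\operatorname{H}_2}
\newcommand{\Hm}{\operatorname{H}_\infty}
\newcommand{\parity}{\operatorname{par}}
\newcommand{\leak}{\operatorname{leak}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Masking without Small Bias: How Much Quantum Security
a Random Permutation Provides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Xor'ing a string with a $\delta$-biased mask hides it from an attacker
with limited quantum information, as Fehr and Schaffner showed. Small
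bias is a strong requirement, but it cannot simply be replaced by
classical security, since some classically secure masks are broken by
a few qubits.

We determine, up to a constant factor, how much quantum information can
be tolerated on the basis of classical security alone if the input is
first permuted and shifted publicly at random. Take any mask, cipher,
extractor or sketch on $n$ bits that is classically $\eps$-secure for
min-entropy $n-D$. After this preprocessing it is secure, with error
$O(\sqrt\eps)+2^{-\Omega(D)}$, against every quantum attacker whose
conditional collision-entropy is at least
$n-c\,(\log D+\frac{D^2}{n}\log\frac{2n}{D})$, where $c>0$ is an
absolute constant. A family of linear masks shows that this threshold is
optimal apart from the value of $c$. For classical min-entropy
$t\le n/48$, quantum entropy $O(t\log(n/t))$ suffices, with error
$O(\sqrt\eps)+2^{-\Omega(t)}$. The preprocessing needs no secret key
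and preserves Hamming distance. The results therefore apply to
arbitrary schemes for entropically secure encryption and for private
correction of bit errors.
\end{abstract}

\section{Introduction}

Many tools of information-theoretic cryptography process a string $X$
so that the outcome tells an attacker nothing, provided that she was
sufficiently uncertain about $X$ to begin with. Randomness extractors
are of this kind. So are entropically secure ciphers~\cite{DS05tcc} and
sketches that correct errors without leaking partial
information~\cite{DS05}. A classical security proof for such a tool
does not cover an attacker who stores her information in a quantum
state.

Quantum security has mostly been established one construction at a
time, for instance for universal hashing~\cite{RK05}, for Trevisan's
extractor~\cite{DPVR12} and for the recent short-seed extractors
of~\cite{CW26}. Fehr and Schaffner~\cite{FS08} treated masking. If the
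mask comes from a $\delta$-biased family and the attacker's
collision-entropy on $X\in\bits^n$ is $n-\Delta$, then the masked
string is $\delta2^{\Delta/2}$-close to uniform. We call $\Delta$ the
\emph{deficiency}. Results that assume only classical security are much
weaker. K\"onig and Terhal~\cite{KT08} handle extractors with one
output bit. The bounds of Berta, Fawzi and Scholz~\cite{BFS17} hold for
all extractors, but the error grows exponentially with either the
output length or the deficiency. Some loss is unavoidable: Gavinsky
et al.~\cite{GKKRW07}, building on the hidden matching
problem~\cite{BJK04}, gave an extractor that resists $\Omega(\sqrt n)$
bits of side information but not $O(\log n)$ qubits.

We ask how far the small-bias hypothesis of~\cite{FS08} can be
weakened. As there, public coins are allowed. We use them only to
permute the positions of $X$ and to flip a random subset of its bits.
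These operations generate the isometries of the Hamming cube, so they
do not disturb error correction.

We prove that after this step \emph{every} classically secure scheme is
secure against quantum attackers, at a smaller deficiency. If the
scheme tolerates classical deficiency $D$ with error $\eps$, then it
tolerates quantum deficiency $\Omega(q(n,D))$ with error
$O(\sqrt\eps)+2^{-\Omega(D)}$, where
\begin{equation}\label{eq:q}
 q(n,D):=\log D+\frac{D^2}{n}\log\frac{2n}{D}\,.
\end{equation}
The scheme need not be linear, and its output may have any length. In
particular, classical security at a constant entropy rate below $1$
gives quantum security at another such rate, even when $\eps$ is only a
small constant. We also construct permutation-invariant families of
masks that tolerate classical deficiency $D\le n/12$, with any fixed
error once $D$ is large enough, and that are broken with $O(q(n,D))$
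qubits. Thus \eqref{eq:q} is the right order, including the logarithms.
The separation of~\cite{GKKRW07} is the point $D=\sqrt n$ on this
curve.

The proof uses classical security against just one attacker, who sees a
random subset of the input bits and the parity of the whole input. Its
main step is a converse to the small-bias theorem. Any mask that
defeats this attacker has a small weighted sum of squared biases, once
a small part of its probability mass is discarded. The second step
bounds the Fourier weight of quantum side information level by level.
The two are combined through the Fourier computation of~\cite{FS08}.

Both steps have relatives in earlier work. For \emph{linear} codes,
Samorodnitsky's inequalities turn performance on the erasure channel
into bounds on the weight distribution~\cite{Sam20,HSS21}, and
Pathegama and Barg~\cite{PB23} used them to obtain secrecy on the
binary symmetric channel. For general distributions, the corresponding
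$L_2$ inequality requires control of a R\'enyi divergence, which
security in statistical distance does not provide. We overcome this
with a variant of reverse hypercontractivity~\cite{Bor82,MOS13}. The
idea of reweighting a distribution to obtain moment bounds from
absolute continuity appears, for Gaussian shifts, in~\cite{Sha16}. On
the quantum side, level bounds in terms of the number of qubits follow
from matrix hypercontractivity~\cite{BRW08}. Generalizations of hidden
matching, in which a random permutation is followed by a fixed function
on short blocks, are studied in~\cite{DM20,BDKV26}. Our result allows
an arbitrary randomized function of the whole string, and quantum side
information of any finite dimension.

Section~\ref{sec:prel} fixes the definitions. The results are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.
Sections~\ref{sec:appI} and~\ref{sec:appII} apply them to encryption
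and to error correction.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Throughout, $n\ge2$, logarithms are binary, $h$ is the binary entropy
function, and $U$ is uniform on $\bits^n$. We identify
$\alpha\in\bits^n$ with a subset of $[n]=\{1,\dots,n\}$. Its size is
$|\alpha|$, its complement is $\bar\alpha$, and
$w(\alpha):=\min\{|\alpha|,|\bar\alpha|\}$. We write
$\chi_\alpha(x)=(-1)^{\alpha\cdot x}$,
$\bias_\alpha(X)=\E\,\chi_\alpha(X)$ and
$\parity(x)=x_1\oplus\dots\oplus x_n$. The notation $S\sim\eta$ means
that $S$ contains each $i\in[n]$ independently with probability $\eta$.

A \emph{scheme} is a randomized map $E$ from $\bits^n$ to a finite set.
Secret keys belong to its internal randomness, and public coins are
included in its output. For example, masking with a family $\{A_i\}$ is
the scheme $x\mapsto(I,A_I\oplus x)$ for a random index $I$.

\subsection{Entropy and Security Measures}

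A string $X\in\bits^n$ with finite-dimensional quantum side information
is described by a state $\rho_{XB}=\sum_x\proj{x}\otimes\rho_x$, where
$\rho_x\ge0$ and $\tr\rho_x=P_X(x)$. Following~\cite{Ren05,FS08}, for
an invertible density matrix $\sigma$ let
\[
 \Hc(\rho_{XB}|\sigma):=-\log\sum_x
 \tr\big((\sigma^{-1/4}\rho_x\sigma^{-1/4})^2\big),
\]
and let $\Hc(\rho_{XB}|B)$ be the supremum over $\sigma$. This
\emph{collision-entropy} is at least the conditional
min-entropy~\cite{Ren05}, so our security bounds hold for the latter
too. If $X$ is uniform and $B$ consists of $\Delta$ qubits, then the
fully mixed $\sigma$ shows that $\Hc(\rho_{XB}|B)\ge n-\Delta$. All
distances are $L_1$-distances, with values in $[0,2]$.

\begin{definition}
A scheme $E$ is \emph{classically $(t,\eps)$-secure} if
$\|P_{E(X)}-P_{E(U)}\|_1\le\eps$ whenever $\Hm(X)\ge t$. Let
$V_\eta(x):=(S,x_S,\parity(x))$ with an independent $S\sim\eta$. The
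\emph{leakage} of $E$ at rate $\eta$ is
\[
 \leak_\eta(E):=\big\|P_{E(U)\,V_\eta(U)}
   -P_{E(U)}\times P_{V_\eta(U)}\big\|_1 .
\]
\end{definition}

\begin{definition}
Let $G(x)=\Pi(x)\oplus R$, where the permutation $\Pi$ of the positions
and the string $R$ are uniform and independent of each other and of
everything else. The \emph{advantage} of $\rho_{XB}$ against $E$ is
\[
 \adv(E,\rho_{XB}):=\big\|\rho_{E(G(X))\,G\,B}
   -\rho_{E(U)}\otimes\rho_G\otimes\rho_B\big\|_1 .
\]
\end{definition}
Thus the attacker learns $G$, but only after her side information has
been fixed. The parity is included in $V_\eta$ because no permutation
hides it.

\subsection{Two Facts on the Hypercube}

Let $u(z):=1-2|z|/n$, and let $\kappa_k(z)$ be the average of
$\chi_\alpha(z)$ over all $\alpha$ of weight $k$. This is a normalized
Krawtchouk polynomial. The following estimates are standard. We prove
them in Appendix~\ref{app}, using the method of~\cite{BIJLSV21,Tao23}
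for the first.

\begin{lemma}\label{lem:kraw}
Let $z\in\bits^n$ and $u=u(z)$.
\begin{enumerate}
\item[(i)] For $0\le k\le n$ we have
$|\kappa_{n-k}(z)|=|\kappa_k(z)|\le(u^2+(1-u^2)k/n)^{k/2}$.
\item[(ii)] If $2\le j\le n$ is even and $u^2\ge4j/n$, then
$\kappa_j(z)\ge(|u|/2)^j$.
\end{enumerate}
\end{lemma}

For the example we need hypercontractivity in the form used by Kahn,
Kalai and Linial~\cite{KKL88}. If $\Hm(X)\ge n-D$ and
$0\le\lambda\le1$, then, with $f=2^nP_X$,
\begin{equation}\label{eq:kkl}
 \sum_\alpha\lambda^{|\alpha|}\bias_\alpha(X)^2
 \le\big(\E f(U)^{1+\lambda}\big)^{2/(1+\lambda)}\le2^{2\lambda D}.
\end{equation}

\section{The Security Bound and Its Optimality}\label{sec:main}

Our main theorem bounds the quantum advantage by the leakage.

\begin{theorem}\label{thm:main}
Let $E$ be any scheme on $\bits^n$ and let $0<\eta<1$. Put
$\eps=\leak_\eta(E)$ and $\theta=\eta/(6-5\eta)$.
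\begin{enumerate}
\item[(a)] If $n-\Hc(\rho_{XB}|B)<\max\big\{\log(\theta n),\,
\frac{\theta^2n}{72}\log\frac6\theta\big\}$, then
\[
 \adv(E,\rho_{XB})\le4\sqrt\eps+10\cdot2^{-\theta n/27}.
\]
\item[(b)] If $\gamma:=1-\eta\le1/24$ and
$\Hc(\rho_{XB}|B)>n\,h(12\gamma)+5\gamma n$, then
\[
 \adv(E,\rho_{XB})\le5\sqrt\eps .
\]
\end{enumerate}
\end{theorem}

Classical security implies small leakage, which gives the following.

\begin{corollary}\label{cor:main}
Let $E$ be classically $(t,\eps)$-secure for an integer $1\le t<n$, and
let $D=n-t$.
\begin{enumerate}
\item[(a)] If $\Hc(\rho_{XB}|B)\ge n-2^{-14}q(n,D)$, then
$\adv(E,\rho_{XB})\le4\sqrt\eps+16\cdot2^{-D/324}$.
\item[(b)] If $t\le n/48$ and $\Hc(\rho_{XB}|B)>n\,h(24t/n)+10t$, then
$\adv(E,\rho_{XB})\le5\sqrt\eps+8e^{-t/8}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Conditioned on any value of $V_\eta(U)$, the string $U$ has min-entropy
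at least $n-|S|-1$. Hence $\leak_\eta(E)\le\eps+2\Pr[|S|\ge D]$.

For (a), assume $D\ge144$, since the claim is trivial otherwise. Take
$\eta=D/(2n)$. The Chernoff bound gives $\Pr[|S|\ge D]\le e^{-D/6}$.
Moreover $\theta\ge D/(12n)$, and both terms of the maximum in
Theorem~\ref{thm:main}(a) increase with $\theta$. They are therefore at
least $\frac12\log D$ and $\frac{D^2}{10368\,n}\log\frac{2n}D$,
respectively. So the maximum exceeds $2^{-14}q(n,D)$, and the theorem
applies.

For (b), take $\gamma=2t/n$. Then
$\Pr[|S|\ge D]=\Pr[n-|S|\le t]\le e^{-t/4}$, and
Theorem~\ref{thm:main}(b) applies. \qed
\end{proof}

The next theorem shows that $q(n,D)$ cannot be replaced by anything of
larger order, even for masks that are uniform on linear codes. For
$D>n/12$ there is nothing to show, as then $q(n,D)=\Theta(n)$.

\begin{theorem}\label{thm:opt}
Let $s\ge1$ and $D$ be integers with $12s\le D\le n/12$. There is a
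family of linear codes of length $n$, invariant under permutations of
the positions, such that masking with a random word of a publicly
chosen random member is a scheme $E$ with the following properties.
\begin{enumerate}
\item[(a)] $E$ is classically $(n-D,2^{-s})$-secure.
\item[(b)] $\adv(E,\rho_{XB})\ge2-2^{1-s}$ for a state in which $X$ is
uniform and $B$ has
$O\big(s\log\min\{D,\frac nD\}+\frac{D^2}n\log\frac nD\big)$ qubits.
\end{enumerate}
For $s=O(1+D^2/n)$, the number of qubits is $O(q(n,D))$.
\end{theorem}

For constant error and $D\ge\sqrt n$, the partial matchings
of~\cite{GKKRW07} already give an attack with $O(\frac{D^2}n\log n)$
qubits. Our family is a variant of theirs. It has the right logarithm
over the whole range, and its classical error can be exponentially
small in $D^2/n$.

\begin{remark}\label{rem:low}
The order $\gamma n\log(1/\gamma)$ in Theorem~\ref{thm:main}(b) is also
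necessary, once $\gamma n$ exceeds a constant. Fix a large constant
$s$, and let $E(x)$ be the parity of the first
$k=\lceil s/\gamma\rceil\le n/4$ bits. Then
$\leak_\eta(E)\le\eta^k+\eta^{n-k}\le2e^{-s}$. Let $X$ be uniform on
the strings of weight $\lfloor n/(4k)\rfloor$, so that
$\Hm(X)=\Omega(\gamma n\log(1/\gamma))$. The first $k$ bits of $\Pi(X)$
are all zero with probability at least $3/4$, so the advantage is at
least $1/2$. This example says nothing about
Corollary~\ref{cor:main}(b), whose hypothesis is stronger.
\end{remark}

\section{The Proofs}\label{sec:proof}

Sections~\ref{sec:rev} and~\ref{sec:bias} are classical and concern the
mask. Section~\ref{sec:spec} concerns the attacker's state. The two
theorems are proved in Sections~\ref{sec:pmain} and~\ref{sec:popt}.
We keep $\eta$ and $\theta$ as in Theorem~\ref{thm:main}.

\subsection{A Reverse Hypercontractive Inequality}\label{sec:rev}

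Put $\eta'=5\eta/6$. Then
\begin{equation}\label{eq:rates}
 (1-\theta)(1-\eta')=1-\eta\qquad\text{and}\qquad
 \theta(1-\eta')=\eta/6 .
\end{equation}
Let $S'\sim\theta$ and $S''\sim\eta'$ be independent, so that
$S=S'\cup S''\sim\eta$. For a function $\varphi$ on the subsets of
$[n]$, define $\T\varphi(S'):=\E_{S''}\varphi(S'\cup S'')$. We call
$\varphi$ \emph{tame} if it is positive and adding one element to a set
decreases its value by at most a factor of~$2$.

\begin{lemma}\label{lem:rev}
Every tame $\varphi$ satisfies
\[
 \Big(\E_{S'}\frac1{\T\varphi(S')}\Big)^{-1}\ge
 \Big(\E_S\sqrt{\varphi(S)}\Big)^2 .
\]
\end{lemma}

\begin{proof}
We use induction on the size of the ground set. For one element, write
$v_0=\varphi(\emptyset)$ and $v_1=\varphi(\{1\})$, so that
$v_0\le2v_1$. Then $\T\varphi$ equals $v_1$ with probability $\theta$,
and $v=\eta'v_1+(1-\eta')v_0$ otherwise. Its mean is
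$\mu=\eta v_1+(1-\eta)v_0$. By~\eqref{eq:rates}, the left-hand side is
\[
 \mu-\frac{\theta(1-\theta)(v_1-v)^2}{\theta v+(1-\theta)v_1}
 =\mu-\frac{\eta(1-\eta)(v_1-v_0)^2}{(6-\eta)v_1+\eta v_0}\,.
\]
The right-hand side is $\mu-\eta(1-\eta)(\sqrt{v_1}-\sqrt{v_0})^2$. It
thus suffices that
\[
 (\sqrt{v_0}+\sqrt{v_1})^2\le(6-\eta)v_1+\eta v_0 .
\]
If $v_0\le v_1$, the left side is at most $4v_1$ and the right side is
at least $5v_1$. If $v_1\le v_0\le2v_1$, the left side is at most
$(1+\sqrt2)^2v_1<6v_1$ and the right side is at least $6v_1$.

For the induction step, let $\varphi_0$ and $\varphi_1$ be the
restrictions of $\varphi$ to the sets without and with the last
element. Both are tame. The numbers $v_b=(\E\sqrt{\varphi_b})^2$
satisfy $v_0\le2v_1$. By induction, the harmonic mean of $\T\varphi_b$
is at least $v_b$. If $S'$ contains the last element, then $\T\varphi$
is $\T\varphi_1$. Otherwise it is
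$\eta'\T\varphi_1+(1-\eta')\T\varphi_0$, whose harmonic mean is at
least $v=\eta'v_1+(1-\eta')v_0$ because the harmonic mean is concave.
So the left-hand side of the lemma is at least
$(\theta/v_1+(1-\theta)/v)^{-1}$. By the one-element case, this is at
least $(\eta\sqrt{v_1}+(1-\eta)\sqrt{v_0})^2=(\E\sqrt\varphi)^2$. \qed
\end{proof}

\subsection{From Small Leakage to Small Weighted Bias}\label{sec:bias}

A mask with small leakage can have an exponentially large weighted sum
of squared biases. An example is a uniform mask that is replaced by $0$
with a small constant probability. The following lemma says that such
behaviour can always be removed by discarding a little mass.

\begin{lemma}\label{lem:bias}
Let $A$ be a random variable on $\bits^n$, and let
$\eps=\|P_{V_\eta(A)}-P_{V_\eta(U)}\|_1$. There is a function $Q$ with
$0\le Q\le P_A$ and total mass $m\ge1-\eps$ such that
$b(\alpha):=\sum_aQ(a)\chi_\alpha(a)$ satisfies
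\[
 \sum_\alpha\theta^{w(\alpha)}b(\alpha)^2\le m
 \qquad\text{and hence}\qquad
 \sum_{\alpha\ne0}\theta^{w(\alpha)}b(\alpha)^2\le m-m^2\le\eps .
\]
\end{lemma}

\begin{proof}
Expectations over $x$ are uniform. For a function $g$ on $\bits^n$, let
$g_S(x)$ be the average of $g$ over all $x'$ with $x'_S=x_S$ and
$\parity(x')=\parity(x)$. Put $f=2^nP_A$, so that
$\eps=\E_S\E_x|f_S(x)-1|$. Adding an element to $S$ at most halves the
set over which we average. Hence $f_{S\cup\{i\}}\le2f_S$, and for every
$x$ the function
\[
 \varphi_x(S):=\frac1{\max\{1,f_S(x)\}}
\]
is tame. Define
\[
 \lambda(x):=\big(\E_S\varphi_x(S)\big)^2,\qquad Q:=\lambda P_A,
 \qquad g:=\lambda f .
\]
Since $\varphi_x\le1$, we have $\lambda\le1$ and
$\sqrt{\varphi_x}\ge\varphi_x$. Lemma~\ref{lem:rev} therefore gives
\begin{equation}\label{eq:harm}
 \E_{S'}\frac1{\T\varphi_x(S')}\le\frac1{\lambda(x)}\,.
\end{equation}

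Write $\varphi(S)$ for the function $x\mapsto\varphi_x(S)$, and
similarly $\T\varphi(S')$. As $\varphi(S)$ depends only on $x_S$ and
$\parity(x)$,
\begin{equation}\label{eq:trunc}
 \big(f\,\varphi(S)\big)_S=\min\{f_S,1\}.
\end{equation}
The mean of the right-hand side over $x$ and $S$ is $1-\eps/2$. By
Jensen's inequality, $m=\E\lambda(A)\ge(1-\eps/2)^2\ge1-\eps$.

Now fix $S'$. For every $S\supseteq S'$, averaging~\eqref{eq:trunc}
further gives $(f\,\varphi(S))_{S'}\le1$. Taking the expectation over
$S''$, we get $(f\,\T\varphi(S'))_{S'}\le1$. By Cauchy--Schwarz,
\[
 (g_{S'})^2\le\big(f\,\T\varphi(S')\big)_{S'}
 \Big(\frac{f\lambda^2}{\T\varphi(S')}\Big)_{S'}
 \le\Big(\frac{f\lambda^2}{\T\varphi(S')}\Big)_{S'} .
\]
We average over $x$ and $S'$ and use~\eqref{eq:harm}, which yields
\[
 \E_{S'}\E_x\,g_{S'}(x)^2\le\E_xf(x)\lambda(x)=m .
\]
Finally, $g=\sum_\alpha b(\alpha)\chi_\alpha$, and $g_{S'}$ retains
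exactly the terms with $\alpha\subseteq S'$ or
$\bar\alpha\subseteq S'$. A given $\alpha$ is retained with probability
at least $\theta^{w(\alpha)}$. Parseval's identity gives the first
inequality of the lemma, and the second follows from $b(0)=m$. \qed
\end{proof}

The weight $\theta^{w(\alpha)}$ is too small to be useful when
$w(\alpha)$ is large. For those levels we use the following
consequence.

\begin{lemma}\label{lem:middle}
With $b$ as in Lemma~\ref{lem:bias} and
$\theta n/3\le k\le n-\theta n/3$, the average of $b(\alpha)^2$ over
$|\alpha|=k$ is at most $3\cdot2^{-\theta n/9}$.
\end{lemma}

\begin{proof}
The function $Q^*(z)=\sum_aQ(a)Q(a\oplus z)$ is non-negative and has
mass at most $1$. The average in question is
$\sum_zQ^*(z)\kappa_k(z)$. For either choice of sign,
\[
 \sum_zQ^*(z)\prod_i\Big(1\pm\frac\theta2(-1)^{z_i}\Big)
 =\sum_\alpha\Big(\pm\frac\theta2\Big)^{|\alpha|}b(\alpha)^2\le1 .
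\]
The product is positive, and if $\pm u(z)\ge1/2$ it is at least
\[
 \big((1+\theta/2)^3(1-\theta/2)\big)^{n/4}\ge(27/16)^{\theta n/4}
 \ge2^{\theta n/9}.
\]
Here we used that the logarithm of the leftmost expression is concave
in $\theta\in[0,1]$. So the strings with $|u(z)|\ge1/2$ have mass at
most $2\cdot2^{-\theta n/9}$. For all other strings,
Lemma~\ref{lem:kraw}(i) applied to $\min\{k,n-k\}$ gives
$|\kappa_k(z)|\le(5/8)^{\theta n/6}\le2^{-\theta n/9}$. \qed
\end{proof}

\subsection{The Fourier Spectrum of Quantum Side Information}
\label{sec:spec}

Fix $\rho_{XB}$ and an invertible density matrix $\sigma$, and let
$\Delta=n-\Hc(\rho_{XB}|\sigma)$. Put $\tau=\sigma+\rho_B$ and
$M(x)=\tau^{-1/4}\rho_x\tau^{-1/4}$, and define
\[
 F(\alpha):=\tr\Big(\Big(\sum_x\chi_\alpha(x)M(x)\Big)^2\Big),\qquad
 \nu(z):=\sum_x\tr\big(M(x)M(x\oplus z)\big).
\]
Both functions are non-negative, and
$F(\alpha)=\sum_z\nu(z)\chi_\alpha(z)$. With $\rho_B$ in place of
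$\tau$, the function $\nu$ would be the error distribution of the
pretty good measurement, which also underlies~\cite{KT08}. We have
\begin{equation}\label{eq:nu}
 \sum_z\nu(z)\le1\qquad\text{and}\qquad
 2^n\max_z\nu(z)=2^n\nu(0)=\sum_\alpha F(\alpha)\le2^\Delta .
\end{equation}
Indeed, $\sum_z\nu(z)=\tr(\tau^{-1/2}\rho_B\tau^{-1/2}\rho_B)\le1$
because $\rho_B\le\tau$. The equalities follow from Fourier inversion
and $F\ge0$. The last inequality holds because
$\tau^{-1/2}\le\sigma^{-1/2}$ and $\tr(L\rho_xL\rho_x)$ is monotone in
$L\ge0$.

Let $F_k=\sum_z\nu(z)\kappa_k(z)$ be the average of $F$ over the
strings of weight~$k$. For a mask $A$, the distance of $\Pi(A)\oplus X$
from uniform, given $B$ and $\Pi$, is
\[
 d(A):=\E_\Pi\sum_z\Big\|\sum_xP_{\Pi(A)}(z\oplus x)\rho_x
   -2^{-n}\rho_B\Big\|_1 .
\]
The next lemma is the computation of~\cite{FS08}, stopped before the
biases are replaced by a common bound.

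\begin{lemma}\label{lem:fs}
If $0\le Q\le P_A$ has mass $m$ and
$b(\alpha)=\sum_aQ(a)\chi_\alpha(a)$, then
\[
 d(A)\le2(1-m)+
 \Big(2\sum_{\alpha\ne0}b(\alpha)^2F_{|\alpha|}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The part $P_A-Q$ contributes at most $2(1-m)$ by the triangle
inequality. For the part $Q$, take first the identity permutation. Let
\[
 Z(z)=\sum_xQ(z\oplus x)\rho_x-m2^{-n}\rho_B\qquad\text{and}\qquad
 \tilde Z(z)=\tau^{-1/4}Z(z)\tau^{-1/4}.
\]
H\"older's inequality gives
$\|Z(z)\|_1\le\sqrt{\tr\tau}\,\|\tilde Z(z)\|_2$, and $\tr\tau=2$. The
sum $\sum_z\chi_\alpha(z)\tilde Z(z)$ vanishes for $\alpha=0$ and
equals $b(\alpha)\sum_x\chi_\alpha(x)M(x)$ otherwise. By
Cauchy--Schwarz and Parseval,
\[
 \Big(\sum_z\|Z(z)\|_1\Big)^2\le2\cdot2^n\sum_z\|\tilde Z(z)\|_2^2
 =2\sum_{\alpha\ne0}b(\alpha)^2F(\alpha).
\]
A general permutation $\pi$ replaces $F(\alpha)$ by $F(\pi(\alpha))$.
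Average over $\pi$ and apply Jensen's inequality. \qed
\end{proof}

The following bound is the source of the factor $\log(2n/D)$
in~\eqref{eq:q}. Like the linear programming bound for
codes~\cite{MRRW77}, it uses that a function and its Fourier transform
are both non-negative.

\begin{lemma}\label{lem:level}
Let $2\le j\le n$ be even, and suppose that $2^\Delta\le(n/j)^{j/2}$.
Then $F_k$ and $F_{n-k}$ are at most $(35j/n)^{k/2}$ for $0\le k\le j$.
\end{lemma}

\begin{proof}
Put $p=j/n$ and $v(z)=u(z)^2+p$. By Lemma~\ref{lem:kraw}(i),
$|\kappa_k|=|\kappa_{n-k}|\le v^{k/2}$ for $k\le j$. We claim that,
pointwise,
\[
 v^{j/2}\le5^{j/2}\kappa_j+(5^{j/2}+1)(5p)^{j/2}.
\]
If $u^2\ge4p$, then $v\le5u^2/4$, and Lemma~\ref{lem:kraw}(ii) gives
$v^{j/2}\le5^{j/2}\kappa_j$. Otherwise $v\le5p$ and
$\kappa_j\ge-(5p)^{j/2}$. This proves the claim.

By~\eqref{eq:nu}, $F_j\le2^\Delta/\binom nj\le2^\Delta p^j\le p^{j/2}$.
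Summing the claim against $\nu$ therefore gives
\[
 \sum_z\nu(z)v(z)^{j/2}\le(5^{j/2}+2)(5p)^{j/2}\le(35p)^{j/2}.
\]
Since $\nu$ has mass at most $1$, H\"older's inequality yields
$\sum_z\nu(z)v(z)^{k/2}\le(35p)^{k/2}$ for all $k\le j$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

\paragraph{Reduction to masks.}
Let $Y=E(U)$, and let $A_y$ be distributed as $U$ given $Y=y$. Then
$\Pr[E(x)=y]=2^nP_Y(y)P_{A_y}(x)$. In the state $\rho_{E(G(X))GB}$, the
block with output $y$, permutation $\pi$ and shift $\pi(z)$ is
therefore
\[
 \frac{P_Y(y)}{n!}\sum_xP_{\pi^{-1}(A_y)}(z\oplus x)\,\rho_x .
\]
The corresponding block of the ideal state is
$\frac{P_Y(y)}{n!}2^{-n}\rho_B$. Hence
\[
 \adv(E,\rho_{XB})=\sum_yP_Y(y)\,d(A_y).
\]
Likewise, $\leak_\eta(E)$ is the average of
$\|P_{V_\eta(A_y)}-P_{V_\eta(U)}\|_1$. The claimed bounds are concave
in $\eps$. So it suffices to prove them for $d(A)$, where $A$ is a
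single mask and $\eps=\|P_{V_\eta(A)}-P_{V_\eta(U)}\|_1$.

Choose $\sigma$ such that the entropy hypothesis holds for
$\Hc(\rho_{XB}|\sigma)=n-\Delta$. Take $Q$ from Lemma~\ref{lem:bias}.
As $1-m\le\min\{1,\eps\}\le\sqrt\eps$, Lemma~\ref{lem:fs} gives
\begin{equation}\label{eq:goal}
 d(A)\le2\sqrt\eps+\sqrt{2W},\qquad\text{where }
 W=\sum_{\alpha\ne0}b(\alpha)^2F_{|\alpha|}.
\end{equation}

\paragraph{Part (a).}
We may assume $\theta n\ge27$, since the bound exceeds $2$ otherwise.
We first show that
\begin{equation}\label{eq:low}
 F_k,\ F_{n-k}\le\theta^k\qquad\text{for }0\le k\le\theta n/3 .
\end{equation}
For $k=0$ this follows from $\sum_z\nu(z)\le1$. For $k\ge1$,
\eqref{eq:nu} gives
\begin{equation}\label{eq:triv}
 F_k,\ F_{n-k}\le2^\Delta\Big(\frac kn\Big)^k
 =\theta^k\,\frac{2^\Delta}{(\theta n/k)^k}\,,
\end{equation}
and $(\theta n/k)^k$ is increasing for $k\le\theta n/3$. This
proves~\eqref{eq:low} if $2^\Delta\le\theta n$.

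Otherwise $\theta n<2^\Delta\le(6/\theta)^\beta$ with
$\beta=\theta^2n/72$. Then $\beta\ge1$, because $\beta<1$ would give
$(6/\theta)^\beta\le1+6\beta/\theta=1+\theta n/12\le\theta n$. Put
$j=2\lfloor\beta\rfloor$, so that $j\ge\beta$ and
$n/j\ge36/\theta^2$. Then
$(n/j)^{j/2}\ge(6/\theta)^j\ge2^\Delta$, and Lemma~\ref{lem:level}
gives~\eqref{eq:low} for $k\le j$. For $j<k\le\theta n/3$ it follows
from~\eqref{eq:triv}, since
\[
 (\theta n/k)^k\ge(\theta n/j)^j\ge(36/\theta)^j\ge2^\Delta .
\]

By~\eqref{eq:low} and Lemma~\ref{lem:bias}, the terms with
$w(\alpha)\le\theta n/3$ contribute at most $\eps$ to $W$. By
Lemma~\ref{lem:middle}, the other terms contribute at most
\[
 3\cdot2^{-\theta n/9}\sum_k\binom nkF_k
 \le3\cdot2^{\Delta-\theta n/9}.
\]
We have $\theta n\le15\cdot2^{\theta n/27}$ and
$\theta\log(6/\theta)\le\log6<72/27$. So the hypothesis implies
$2^\Delta\le15\cdot2^{\theta n/27}$. Thus
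$W\le\eps+45\cdot2^{-2\theta n/27}$, and (a) follows
from~\eqref{eq:goal}.

\paragraph{Part (b).}
Here $\theta=(1-\gamma)/(1+5\gamma)$. This gives
$\theta^2\ge1-12\gamma$ and, as $\gamma\le1/24$, also
$\theta\ge2^{-10\gamma}$. Let $k\le n/2$. If $w(z)=an$ with
$12\gamma<a\le1/2$, then Lemma~\ref{lem:kraw}(i) gives
\[
 |\kappa_k(z)|\le\Big(\frac{1+u(z)^2}2\Big)^{k/2}
 =\big(1-2a(1-a)\big)^{k/2}\le(1-a)^{k/2}\le\theta^k .
\]
There are at most $2\cdot2^{nh(12\gamma)}$ other strings $z$.
By~\eqref{eq:nu} and the hypothesis, their total $\nu$-mass is at most
$2\cdot2^{-5\gamma n}\le2\theta^{n/2}\le2\theta^k$. Hence $F_k$ and
$F_{n-k}$ are at most $3\theta^k$. Lemma~\ref{lem:bias} gives
$W\le3\eps$, and (b) follows from~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{sec:popt}

Put
\[
 N=\min\{D^2,\lfloor n/6\rfloor\},\qquad
 r=\lceil2D^2/N\rceil+2s+1,\qquad \ell=r+s .
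\]
We have $\ell\le N$. If $N=D^2$, this is because $\ell=3s+3$. Otherwise
$N\ge n/7$ and $\ell\le14D^2/n+5s\le19n/144\le N$.

Let $\Gamma$ be a binary $(N+r)\times n$ matrix with independent
columns. In each column, the first $N$ entries form a uniformly random
unit vector, and the last $r$ entries are independent uniform bits. The
code is the row space of $\Gamma$. The scheme is
$E(x)=(\Gamma,K\Gamma\oplus x)$ for a secret uniform row vector $K$.
The distribution of $\Gamma$ is invariant under permutations of the
columns.

\paragraph{Classical security.}
For fixed $\Gamma$, the bias of $K\Gamma$ at $\alpha$ is $1$ if
$\Gamma\alpha=0$, and $0$ otherwise. For $\alpha\ne0$, averaging first
over the columns and then over $K$ gives
\[
 \Pr[\Gamma\alpha=0]=\E_K\E_\Gamma(-1)^{K\Gamma\alpha}
 =2^{-r}\,\E\big[(\xi/N)^{|\alpha|}\big],
\]
where $\xi$ is a sum of $N$ independent uniform signs. Let
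$\Hm(X)\ge n-D$. By Cauchy--Schwarz, Parseval and~\eqref{eq:kkl},
\begin{align*}
 \|P_{E(X)}-P_{E(U)}\|_1^2
 &\le\sum_{\alpha\ne0}\Pr[\Gamma\alpha=0]\,\bias_\alpha(X)^2\\
 &\le2^{-r}\,\E\,2^{2D|\xi|/N}\le2^{1-r+2D^2/N}\le2^{-2s}.
\end{align*}
The third step uses $\E\,e^{a|\xi|}\le2e^{a^2N/2}$.

\paragraph{The attack.}
Let $X$ be uniform. The attacker stores $\ket{\psi_X}$, where
\[
 \ket{\psi_x}=\binom{6N}{\ell}^{-1/2}
 \sum_{\alpha\subseteq[6N],\ |\alpha|=\ell}\chi_\alpha(x)\ket\alpha .
\]
Given $G$ and the output, she undoes the shift and the permutation. She
obtains $y=X\oplus K\Gamma'$, where $\Gamma'$ is a known column
permutation of $\Gamma$. She then applies the unitary
$\ket\alpha\mapsto\chi_\alpha(y)\ket\alpha$, which produces
$\ket{\psi_{K\Gamma'}}$.

This vector lies in the space of vectors whose entry at $\alpha$
depends only on $\Gamma'\alpha$. She tests membership in that space,
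and in the real state the test always accepts. The first $N$ entries of
$\Gamma'\alpha$ contain at most $\ell$ ones, so the space has dimension
at most $2^r(eN/\ell)^\ell$. In the ideal state her register is fully
mixed and independent of the rest. There the test accepts with
probability at most
\[
 2^r(eN/\ell)^\ell\Big/\binom{6N}\ell\le2^r(e/6)^\ell\le2^{-s}.
\]
Hence the advantage is at least $2-2^{1-s}$.

The register has at most $1+\ell\log(6eN/\ell)$ qubits. If $N=D^2$,
this is $O(s\log D)$, and $D\le n/D$. Otherwise
$12D^2/n\le\ell=O(s+D^2/n)$, so the number of qubits is
$O((s+D^2/n)\log(n/D))$, and $n/D\le7D\le D^2$. Both cases give the
stated bound. \qed

\section{Application I: Encryption and Extraction}\label{sec:appI}

A cipher is $(t,\eps)$-indistinguishable~\cite{DS05tcc} if, for every
message of min-entropy at least $t$, the ciphertext is $\eps$-close to
one fixed distribution. It is
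$(t,\eps)$-quantum-indistinguishable~\cite{FS08} if, whenever
$\Hc(\rho_{XB}|B)\ge t$, the joint state of the ciphertext and $B$ is
$\eps$-close to the product of a fixed distribution with $\rho_B$. A
cipher of the first kind is a classically $(t,2\eps)$-secure scheme, so
Corollary~\ref{cor:main} gives the following.

\begin{corollary}\label{cor:enc}
Consider a $(t,\eps)$-indistinguishable cipher for $n$-bit messages,
where $1\le t<n$ is an integer. Encrypt $G(x)$ instead of $x$, and
append $G$ to the ciphertext. The new cipher has the same key and is
$(t',\eps')$-quantum-indistinguishable for
\[
 t'=n-2^{-14}q(n,n-t),\qquad \eps'=O(\sqrt\eps+2^{-(n-t)/324}).
\]
If $t\le n/48$, the same holds for $t'=O(t\log(n/t))$ and
$\eps'=O(\sqrt\eps+e^{-t/8})$.
\end{corollary}

The same parameters hold for extractors. If $\mathrm{Ext}$ is a
classical strong $(t,\eps)$-extractor with seed $J$, apply
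Corollary~\ref{cor:main} to $E(x)=(J,\mathrm{Ext}(J,x))$. As $E(U)$ is
$\eps$-close to uniform, $\mathrm{Ext}(J,G(x))$ is a strong quantum
$(t',\eps')$-extractor with seed $(J,G)$. The seed grows by
$O(n\log n)$ bits. The output length, and the number of input bits on
which each output bit depends, stay the same.

\section{Application II: Error Correction with Arbitrary Codes}
\label{sec:appII}

Suppose that Alice holds $X$ and Bob holds a string $X'$ close to it in
Hamming distance. Alice sends a sketch $E(X)$ from which Bob recovers
$X$. If $X$ was obtained with the help of a long-term key, the sketch
must not reveal anything about that key. This is achieved by making the
sketch nearly independent of a system $B$ that contains the key and the
attacker's state~\cite{DS05,FS08}.

Let Alice send $G$ and $E(G(X))$ instead. The strings $G(X)$ and
$G(X')$ are at the same distance as $X$ and $X'$. Bob can therefore run
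the original recovery procedure on $G(X')$ and invert $G$. Any
worst-case guarantee on the number of correctable errors is preserved,
and Corollary~\ref{cor:main} applies to every classically secure
sketch. For linear codes the hypothesis takes a simple form.

\begin{corollary}\label{cor:code}
Let $\mathcal C$ be a binary linear code of length $n$ with syndrome
map $E$, and let
\[
 p_\eta(\mathcal C)=\Pr_{S\sim\eta}\big[\alpha\subseteq S\text{ or }
 \bar\alpha\subseteq S\text{ for some non-zero }
 \alpha\in\mathcal C^\perp\big].
\]
Then Theorem~\ref{thm:main} holds for $E$ with
$\eps=2p_\eta(\mathcal C)$.
\end{corollary}

\begin{proof}
Outside this event, every non-trivial parity of the syndrome of $U$ is
unbiased given $V_\eta(U)$, so the syndrome is uniform. Hence
$\leak_\eta(E)\le2p_\eta(\mathcal C)$. \qed
\end{proof}

This covers codes that are far from having small bias. For example, let
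$k$ be a multiple of $4$ that divides $n$. Let $\mathcal C$ be the
direct sum of $n/k$ copies of a random linear code $\mathcal C_0$ of
length $k$ and rate $3/4$. Union bounds give
\[
 \E\,p_{1/2}(\mathcal C)\le\frac nk\,\E\,p_{1/2}(\mathcal C_0)
 \le\frac nk\cdot2^{-3k/4}\cdot2\Big(\frac32\Big)^k
 \le\frac{2n}k\,0.9^k .
\]
So, with $k$ a large multiple of $\log n$, blockwise syndromes are
private against quantum deficiency $\Omega(n)$, with polynomially small
error. However, $\mathcal C^\perp$ has non-zero words of weight at most
$k$. The permuted copies of $\mathcal C$ are therefore $\delta$-biased
only for $\delta^2\ge n^{-k}$, and the bound $\delta2^{\Delta/2}$ says
nothing beyond $\Delta=O(\log^2n)$.

\section{Conclusion}

After a public random isometry of the hypercube, classical security can
take the place of small bias. The tolerated deficiency then drops from
$D$ to $\Theta(q(n,D))$ in the worst case, and linear masks already
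attain this. We have not optimized the constants. We leave open whether
the factor $\log(n/t)$ in Corollary~\ref{cor:main}(b) is necessary, and
whether a much smaller set of permutations gives the same guarantees.

\appendix
\section{Proof of Lemma~\ref{lem:kraw}}\label{app}

(i) The equality follows from
$\chi_{\bar\alpha}(z)=(-1)^{|z|}\chi_\alpha(z)$. For $k=0$ the bound is
read as $1$, so let $k\ge1$. The polynomial
\[
 \prod_{i=1}^n\big(y-(-1)^{z_i}\big)
 =\sum_{l=0}^n(-1)^l\binom nl\kappa_l\,y^{n-l}
\]
has only real roots. By Rolle's theorem, so does its $(n-k)$-th
derivative, which is a multiple of
$\sum_{l\le k}(-1)^l\binom kl\kappa_l\,y^{k-l}$. The product of the $k$
roots of this derivative is $\kappa_k$. Since $\kappa_1=u$ and
$\kappa_2=(nu^2-1)/(n-1)$, the mean of their squares is
\[
 k\kappa_1^2-(k-1)\kappa_2=u^2+(1-u^2)\frac{k-1}{n-1}
 \le u^2+(1-u^2)\frac kn\,.
\]
The inequality of arithmetic and geometric means gives the claim.

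(ii) As $j$ is even, complementing $z$ does not change $\kappa_j$, so
assume $u>0$. We show by induction that
$\kappa_{k+1}\ge(u/2)\kappa_k>0$ for $0\le k<j$. This is clear for
$k=0$. For $k\ge1$, flipping a random position of $\alpha$ gives the
recurrence $nu\kappa_k=k\kappa_{k-1}+(n-k)\kappa_{k+1}$. Hence
\[
 (n-k)\kappa_{k+1}\ge\Big(nu-\frac{2k}u\Big)\kappa_k
 \ge\frac{nu}2\,\kappa_k ,
\]
where the last step uses $u^2\ge4j/n$. \qed

\end{document}
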